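# A short proof of the refined lower bound on the positive eigenvalues of saddle point matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small eigenvalues in the (1,1) block of a Karush–Kuhn–Tucker (KKT) matrix need not produce small eigenvalues of the whole matrix. Ruiz, Sartenaer, and Tannier [*SIAM J. Matrix Anal. Appl.*, 39 (2018), pp. 712–736] quantified this by a lower bound on the positive eigenvalues in terms of principal angles. Their setting is a positive definite (1,1) block of norm one and a constraint block with orthonormal columns. We derive their bound from a single energy identity, using the triangle and Cauchy–Schwarz inequalities once each. The proof keeps their constant 4/5 and needs neither their restrictions on the dimensions nor their truncation of the bound. With an adjusted constant, it also applies to a positive semidefinite (1,1) block and any constraint block of full column rank.

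**Key words.** saddle point matrices, eigenvalue bounds, principal angles

## 1. Introduction

This note concerns the spectrum of the saddle point matrix

$$
\mathcal A=\begin{bmatrix}A&Q\\Q^T&0\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad Q\in\mathbb R^{n\times m}, \tag{1.1}
$$

where $n\ge m\ge1$ and $n\ge2$. Matrices of this form come from the optimality conditions of equality constrained problems and from mixed discretizations of PDEs; see the survey [1]. Except in Theorem 4.2, we assume that $A$ is symmetric and that its eigenvalues $\mu_i$ and the block $Q$ satisfy

$$
0<\mu_{\min}=\mu_1\le\dots\le\mu_n=1,\qquad Q^TQ=I_m. \tag{1.2}
$$

The classical estimates of Rusten and Winther [7, Lemma 2.1] then place the eigenvalues of $\mathcal A$ in

$$
\left[\frac{\mu_{\min}-\sqrt{\mu_{\min}^2+4}}2,\ \frac{1-\sqrt5}2\right]\cup\left[\mu_{\min},\ \frac{1+\sqrt5}2\right]. \tag{1.3}
$$

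The endpoint $\mu_{\min}$ takes no account of the position of $\operatorname{Im}(Q)$ relative to the eigenvectors of $A$, and it can be very pessimistic.

Ruiz, Sartenaer, and Tannier [6] improved this endpoint. Fix an orthonormal eigenbasis of $A$, and let $\mathcal U_p$ be the span of the basis vectors belonging to $\mu_1,\dots,\mu_p$. With $\|\cdot\|$ the 2-norm, set

$$
c_p=\min_{u\in\mathcal U_p,\ \|u\|=1}\|Q^Tu\|,\qquad
b_p(\gamma)=\frac{\mu_{\min}+\frac45c_p^2\,\gamma}{1+\frac45c_p^2}. \tag{1.4}
$$

For $p\le m$, the number $c_p$ is the smallest cosine of the principal angles between $\mathcal U_p$ and $\operatorname{Im}(Q)$ (see [3, section 6.4.3]). For $p>m$ it is zero.

Suppose that exactly $p$ eigenvalues of $A$ lie strictly below a threshold $\gamma\in[\mu_{\min},1]$. Theorem 3.8 of [6] replaces the left endpoint of the positive interval in (1.3) by $\min(\gamma/2,\,b_p(\gamma))$, under hypotheses that include $c_p>0$ and $p\le\min(m,n-m)$. Varying the threshold gives the main result of that paper [6, Theorem 4.1]: every positive eigenvalue $\lambda$ of $\mathcal A$ satisfies

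$$
\lambda\ \ge\ \max_{1\le p\le r-1}\ \min\left(\frac{\mu_{p+1}}2,\ b_p(\mu_{p+1})\right),\qquad r=\min(m,n-m). \tag{1.5}
$$

The proof in [6], which is the only one we know of, begins with a cosine-sine (CS) decomposition. It extracts a system of scalar relations and relaxes them to two successive constrained optimization problems. Each problem is analyzed through its active constraints and the Fritz John conditions, and three candidate bounds are finally compared in a limit. Our aim is to replace this analysis by two inequalities, (3.4) and (3.5) below. No result of [6] is used.

The starting point is standard. Eliminating the multiplier from the eigenvalue equations and taking an inner product is the energy method of [7], and the resulting scalar quadratic equation also underlies [8, Theorem 5.2]. The splitting of the eigenvector along $\mathcal U_p$, the cosine $c_p$, and the form of the bound are due to [6]. What we add is the direct way of combining them.

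Related estimates exist for singular or indefinite $A$. Gould and Simoncini [4] and Krendl, Simoncini, and Zulehner [5] bound the positive eigenvalues by roots of cubics that involve the coercivity of $A$ on the null space of the constraints. Bradley and Greif [2] augment a semidefinite (1,1) block and obtain a different principal angle bound, with the splitting fixed at $p=m$.

Section 2 uses a small example to identify the inequality to be proved. Section 3 contains the proof, whose essential step is in subsection 3.2. Section 4 deduces (1.5) and removes the normalization (1.2). The three unchanged endpoints of (1.3) are checked in Appendix A.

## 2. Interaction between the blocks on a toy example

This section serves as motivation and is not needed for the proof. Consider the matrix from [6, (1.5)],

$$
\mathcal A_{cs}=\begin{bmatrix}\mu&0&c\\0&1&s\\c&s&0\end{bmatrix},\qquad 0<\mu<1,\quad c>0,\quad c^2+s^2=1,
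$$

for which $c_1=c$ and $\mu_2=1$. Its characteristic equation can be arranged as

$$
(\lambda-\mu)\bigl(s^2+\lambda(1-\lambda)\bigr)=c^2(1-\lambda). \tag{2.1}
$$

For an eigenvalue $0<\lambda<1$, the second factor on the left is positive and at most $1+\frac14$. Hence

$$
\lambda-\mu\ \ge\ \tfrac45\,c^2(1-\lambda), \tag{2.2}
$$

which says exactly that $\lambda\ge b_1(1)$. The bound is therefore a comparison between the distance from $\lambda$ to $\mu_{\min}$ and the distance from $\lambda$ to the threshold. We shall prove it in that form.

The example also shows that $4/5$ is the right constant. For $c^2<5/8$, choose $\mu=\frac12-\frac{2c^2}{5-4c^2}\in(0,\frac12)$. Then $\lambda=\frac12$ solves (2.1), and

$$
\frac{\lambda-\mu}{c^2(1-\lambda)}=\frac4{5-4c^2}\longrightarrow\frac45\qquad\text{as }c\to0 .
$$

Thus no larger absolute constant can replace $4/5$ in (2.2), nor in Theorem 3.2 below.

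## 3. A direct proof of the refined bound

Throughout this section, $\mathcal A$ is the matrix (1.1) and (1.2) holds.

### 3.1. A general energy identity

An eigenvalue $\lambda$ of $\mathcal A$ and a corresponding eigenvector $(x,y)\in\mathbb R^n\times\mathbb R^m$ satisfy

$$
Ax+Qy=\lambda x,\qquad Q^Tx=\lambda y. \tag{3.1}
$$

**Lemma 3.1.** *If $\lambda\ne0$, then $x\ne0$ and*

$$
x^TAx+\frac1\lambda\|Q^Tx\|^2=\lambda\|x\|^2. \tag{3.2}
$$

*Proof.* The second equation in (3.1) gives $y=Q^Tx/\lambda$, so $x=0$ would make the eigenvector vanish. Substitute this expression for $y$ into the first equation and multiply by $x^T$. ∎

### 3.2. Positive eigenvalues below a threshold

**Theorem 3.2.** *Assume (1.2), and let $1\le p\le n-1$ and $\mu_{\min}\le\gamma\le\mu_{p+1}$. Then every positive eigenvalue $\lambda$ of $\mathcal A$ satisfies*

$$
\lambda\ \ge\ b_p(\gamma)=\frac{\mu_{\min}+\frac45c_p^2\,\gamma}{1+\frac45c_p^2}. \tag{3.3}
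$$

*Proof.* Since $b_p(\gamma)\le\gamma$, we may suppose that $0<\lambda<\gamma$. Take $x$ from Lemma 3.1 and write $x=u+v$ with $u\in\mathcal U_p$ and $v\in\mathcal U_p^\perp$. Both subspaces are invariant under $A$, so

$$
x^TAx\ge\mu_{\min}\|u\|^2+\gamma\|v\|^2 .
$$

Also $1/\lambda\ge4(\gamma-\lambda)$, because $4\lambda(\gamma-\lambda)\le\gamma^2\le1$. Inserting these two estimates into (3.2) gives

$$
(\gamma-\lambda)\bigl(\|v\|^2+4\|Q^Tx\|^2\bigr)\ \le\ (\lambda-\mu_{\min})\|u\|^2. \tag{3.4}
$$

In particular $u\ne0$, since otherwise (3.4) would force $v=0$ and hence $x=0$.

Next, $Q^Tu=Q^Tx-Q^Tv$ and $\|Q^Tv\|\le\|v\|$. The definition of $c_p$, the triangle inequality, and the Cauchy–Schwarz inequality give, in turn,

$$
c_p^2\|u\|^2\ \le\ \|Q^Tu\|^2\ \le\ \bigl(\|v\|+\|Q^Tx\|\bigr)^2\ \le\ \bigl(1+\tfrac14\bigr)\bigl(\|v\|^2+4\|Q^Tx\|^2\bigr). \tag{3.5}
$$

Combining (3.4) with (3.5) and dividing by $\|u\|^2$, we obtain

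$$
\tfrac45\,c_p^2\,(\gamma-\lambda)\le\lambda-\mu_{\min},
$$

which is (3.3). ∎

### 3.3. Assembling the spectral inclusion

We can now state the inclusion for the whole spectrum.

**Theorem 3.3.** *Assume (1.2). Let $\gamma\in(\mu_{\min},1]$, and let $p$ be the number of eigenvalues of $A$ strictly below $\gamma$. Then the eigenvalues of $\mathcal A$ lie in*

$$
\left[\frac{\mu_{\min}-\sqrt{\mu_{\min}^2+4}}2,\ \frac{1-\sqrt5}2\right]\cup\left[b_p(\gamma),\ \frac{1+\sqrt5}2\right].
$$

*Proof.* We have $1\le p\le n-1$ and $\gamma\le\mu_{p+1}$, so Theorem 3.2 supplies the endpoint $b_p(\gamma)$. The nonsingularity of $\mathcal A$ and the other three endpoints are the classical ones, proved in Appendix A. ∎

Since $b_p(\gamma)\ge\min(\gamma/2,\,b_p(\gamma))$, this contains [6, Theorem 3.8]. The remaining threshold $\gamma=\mu_{\min}$ is vacuous there. Indeed, that theorem presupposes an eigenvalue in $(0,\gamma/2)$, whereas (3.2) shows that every positive eigenvalue is at least $\mu_{\min}$.

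## 4. Synthesis and extensions

Choosing the best splitting gives the main result.

**Theorem 4.1.** *Let $\mathcal A$ be given by (1.1), assume (1.2), and define $c_p$ by (1.4). Then every positive eigenvalue $\lambda$ of $\mathcal A$ satisfies*

$$
\lambda\ \ge\ \max_{1\le p\le n-1}\ \frac{\mu_{\min}+\frac45c_p^2\,\mu_{p+1}}{1+\frac45c_p^2}. \tag{4.1}
$$

*In particular, the bound (1.5) of Ruiz, Sartenaer, and Tannier holds.*

*Proof.* Apply Theorem 3.2 with $\gamma=\mu_{p+1}$ for each $p$. Every term of the maximum in (1.5) is at most the term with the same index in (4.1). ∎

Repeated eigenvalues and cosines equal to zero or one need no separate treatment. The truncation at $\mu_{p+1}/2$ and the restriction $p\le r-1$ have both disappeared.

The authors of [6] close by asking about semidefinite or unscaled (1,1) blocks and constraints that are not orthonormal. Bounds of other forms for such matrices can be found in [2, 4, 5]. In the argument above, these generalizations change only the weight $4$.

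**Theorem 4.2.** *Let $A$ be symmetric positive semidefinite with eigenvalues $\mu_{\min}=\mu_1\le\dots\le\mu_n$. Let $B\in\mathbb R^{n\times m}$ have full column rank and smallest singular value $\sigma$. Define $c_p$ by (1.4), where the columns of $Q$ form an orthonormal basis of $\operatorname{Im}(B)$. If $1\le p\le n-1$ and $\mu_{\min}\le\gamma\le\mu_{p+1}$, then every positive eigenvalue $\lambda$ of $\begin{bmatrix}A&B\\B^T&0\end{bmatrix}$ satisfies*

$$
\lambda\ \ge\ \frac{\mu_{\min}+\kappa\,c_p^2\,\gamma}{1+\kappa\,c_p^2},\qquad \kappa=\frac{4\sigma^2}{4\sigma^2+\gamma^2}.
$$

*Proof.* Again we may suppose that $0<\lambda<\gamma$. Lemma 3.1 holds with $B$ in place of $Q$, because its proof does not use (1.2). Write $B=QR$, where the square matrix $R$ has the same singular values as $B$. Then $\|B^Tx\|\ge\sigma\|Q^Tx\|$. With $t=4\sigma^2/\gamma^2$, the inequality $4\lambda(\gamma-\lambda)\le\gamma^2$ gives

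$$
\frac1\lambda\|B^Tx\|^2\ge t\,(\gamma-\lambda)\|Q^Tx\|^2 .
$$

Hence (3.4) holds with $t$ in place of $4$, and $u\ne0$ as before. Inequality (3.5) also holds with both occurrences of $4$ replaced by $t$. Since $1+1/t=1/\kappa$, the two together yield $\kappa c_p^2(\gamma-\lambda)\le\lambda-\mu_{\min}$. ∎

## Appendix A. The classical endpoints

For completeness, we verify under (1.2) the parts of (1.3) used in Theorem 3.3. They are due to Rusten and Winther [7]. Let $(x,y)\ne0$ satisfy (3.1).

If $\lambda=0$, then $Q^Tx=0$, so $x^TAx=-x^TQy=0$ and $x=0$. It follows that $Qy=0$ and $y=0$, a contradiction.

If $\lambda>0$, then (3.2) gives $\lambda\le1+1/\lambda$, that is, $\lambda\le(1+\sqrt5)/2$.

If $\lambda<0$, then $A-\lambda I$ is positive definite and $x=-(A-\lambda I)^{-1}Qy$. Thus $y\ne0$, and

$$
-\lambda\|y\|^2=-y^TQ^Tx=(Qy)^T(A-\lambda I)^{-1}(Qy).
$$

Since $\|Qy\|=\|y\|$, we get

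$$
\frac1{1-\lambda}\le-\lambda\le\frac1{\mu_{\min}-\lambda}.
$$

Equivalently, $\lambda^2-\lambda-1\ge0$ and $\lambda^2-\mu_{\min}\lambda-1\le0$. For negative $\lambda$, these two inequalities describe the left interval in (1.3). ∎
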